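\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[An elementary proof for Takayama's index]{An Elementary Proof of the Asymptotic Representation of Takayama's Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mergane, Haidara, Seck and Lo derived the asymptotic representation and the limit law of Takayama's index from the Bahadur--Kiefer theorem. We obtain them from the formula for $1+\cdots+N$, the variance of the binomial law and the central limit theorem on the line. The poverty line is fixed, and the incomes are independent copies of a variable $X\geq 0$ with $0<\E X^2<\infty$. The linear representation needs no other assumption, and its error is $O_{\Pp}(n^{-1/2})$. For continuous laws we recover the original variance formulas, once a misprinted weight is corrected, and the Gaussian representation, for copies in law of the statistic. The limit laws of the decomposability gap follow for finitely many randomly drawn subgroups with positive means.
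\end{abstract}

\subjclass[2020]{Primary 62G30, 62E20. Secondary 91B82}
\keywords{Takayama's index; asymptotic representation; functional empirical process; decomposability gap}

\maketitle

\section{Introduction}\label{sec1}

\subsection{Background, motivations and objectives}
This paper gives a short proof of the main theorem of Mergane, Haidara, Seck and Lo \cite{mhsl} on Takayama's index \cite{takayama}. We first recall the statistic, in the form that they study. Let $X_1,X_2,\dots$ be independent copies of an income $X\geq0$ with distribution function $F$ and mean $\mu\in(0,\infty)$. Write $\mu_n$ for the mean of the first $n$ observations and $X_{1,n}\leq\dots\leq X_{n,n}$ for their order statistics. Fix a poverty line $Z\in(0,\infty)$ and put $\ell(x)=x\one_{(x\leq Z)}$. With the convention $0/0=0$, the statistic is
\begin{equation}\label{Tn}
T_n=1+\frac1n-\frac{V_n}{\mu_n},\qquad V_n=\frac{2}{n^2}\sum_{j=1}^n(n-j+1)\,\ell(X_{j,n}).
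\end{equation}
It estimates the parameter
\begin{equation}\label{T}
T=T(F)=1-\frac1\mu\,\E\,\ell(X_1\wedge X_2).
\end{equation}
If $F$ is continuous, then $X_1\neq X_2$ almost surely, and symmetry gives
\begin{equation}\label{Tcont}
T=1-\frac2\mu\int \ell\,(1-F)\,dF,
\end{equation}
which is the definition used in \cite{mhsl}.

Theorem 1 of \cite{mhsl} assumes that $F$ is invertible and that $0<\E X^2<\infty$. It expresses $\sqrt n(T_n-T)$ through the empirical process and identifies its normal limit. The proof passes to ranks and then to the uniform quantile process. It returns to the empirical process by the Bahadur--Kiefer theorem, and it controls a last error term by the weak convergence of the supremum of that process. The later monograph \cite[Chapter 7]{portal} also works with ranks, and the recent account of the method in \cite[Theorem 3]{lkd} still rests on the Bahadur--Kiefer theorem.

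Related indices have been treated by other general tools. Hoeffding \cite{hoeffding} handled the Gini coefficient by his theory of $U$-statistics. That theory also applies to the kernel $\ell(x\wedge y)$, and Sreelakshmi, Suresh and Kattumannil \cite{ssk} use a very similar kernel for the Sen--Shorrocks--Thon index. One may also differentiate the index as a functional of $F$, as Boos \cite{boos} does for $L$-statistics and Barrett and Donald \cite{bd} do for generalized Gini indices. On these routes the nonlinear remainder is removed by a projection theorem or by a limit theorem for the empirical process.

Here the remainder is written down explicitly. The weights $n-j+1$ of the $N$ incomes above a given level add up to $N(N+1)/2$, and $N$ is binomial. So $V_n$ is an integral of a quadratic polynomial in one binomial variable, and it suffices to expand the square. We use this observation for two purposes.

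\smallskip
\noindent(a) We prove Theorem 1 of \cite{mhsl}. Under the sole condition $0<\E X^2<\infty$, we obtain the linear representation, with error $O_{\Pp}(n^{-1/2})$, and the normal limit. For continuous $F$ we obtain the other assertions. Two points of the printed statement need repair: one weight is misprinted, and the Gaussian representation has to be understood for copies in law of $T_n$. See Remarks \ref{remsign} and \ref{remcopy}.

\smallskip
\noindent(b) We deduce the limit laws of the decomposability gap \cite[Theorem 2]{mhsl}, with the same corrected weight, when each subgroup satisfies the moment condition. In \cite{mhsl} the proof is referred to Haidara and Lo \cite{hl}. Here it comes down to a subtraction.

\smallskip
The ingredients are classical. The expression of the Gini coefficient through $\int(1-F)^2$ is in Dorfman \cite{dorfman}. Integrating by parts and expanding around $F$ is a standard treatment of $L$-statistics; see \cite{boos} and, for indices of Gini type, Zitikis and Gastwirth \cite{zg}. The linear term that we find is Hoeffding's projection. Our contribution is to combine these ideas into one exact identity for \eqref{Tn}, which takes care of the jump at $Z$, of ties and of the random denominator, and whose remainder is bounded by a binomial variance.

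Section \ref{sec2} contains the main theorem and its proof. Section \ref{sec3} treats the decomposability gap, and Section \ref{sec4} gives two examples. A short conclusion follows.

\subsection{Notation and probability space}
The observations are defined on a space $(\Omega,\mathcal A,\Pp)$. For measurable functions $f,f'$ on $[0,\infty)$ that are square integrable under $F$, set
\[
\Pp_X(f)=\int f\,dF,\qquad \Pp_n(f)=\frac1n\sum_{j=1}^nf(X_j),\qquad \G_n(f)=\sqrt n\,\bigl(\Pp_n(f)-\Pp_X(f)\bigr),
\]
and let $\Gamma(f,f')$ be the covariance of $f(X)$ and $f'(X)$. The central limit theorem says that $\G_n(f)\leadsto\mathcal N(0,\Gamma(f,f))$, where $\leadsto$ denotes convergence in law. We write $\G$ for a centered Gaussian process with covariance $\Gamma$, possibly defined on another space. Finally,
\[
S(t)=1-F(t),\qquad S_n(t)=\frac1n\,\#\{j\leq n: X_j>t\},\qquad F^{-1}(s)=\inf\{x:F(x)\geq s\}.
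\]
Recall that $F^{-1}$ carries Lebesgue measure on $(0,1)$ to the law of $X$.

\section{The asymptotic representation of Takayama's statistic}\label{sec2}

For $x\geq0$ and $0<s<1$, define
\[
h(x)=\ell(x)S(x),\qquad g(x)=\frac{(1-T)x-2h(x)}{\mu},\qquad q(x)=\frac{2\ell(x)}{\mu},
\]
\[
\nu(s)=q(F^{-1}(s)),\qquad f_s(x)=\one_{(F^{-1}(s)\leq x)},\qquad \beta_n(\nu)=-\int_0^1\G_n(f_s)\,\nu(s)\,ds.
\]
For continuous $F$ we have $1-T=2\Pp_X(h)/\mu$, so $g$ is the function of the same name in \cite{mhsl}. Put also
\begin{equation}\label{r}
r(x)=-\int_0^1f_s(x)\,\nu(s)\,ds=-\int_{[0,x]}q\,dF,\qquad \psi=g+r.
\end{equation}
The functions $h$, $\nu$ and $r$ are bounded, and Fubini's theorem gives $\beta_n(\nu)=\G_n(r)$.

\begin{theorem}\label{theo1}
Let $0<\E X^2<\infty$.

\smallskip
\noindent{\rm(a)} As $n\to\infty$,
\begin{equation}\label{rep}
\sqrt n(T_n-T)=\G_n(g)+\beta_n(\nu)+O_{\Pp}(n^{-1/2}),
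\end{equation}
and $\sqrt n(T_n-T)\leadsto\mathcal N(0,\sigma^2)$ with $\sigma^2=\Gamma(\psi,\psi)$.

\smallskip
\noindent{\rm(b)} If $F$ is continuous, then $\sigma^2=\sigma_1^2+\sigma_2^2+2\sigma_{1,2}$, where
\[
\sigma_1^2=\int\bigl(g-\Pp_X(g)\bigr)^2dF,\qquad
\sigma_2^2=\int_0^1\!\!\int_0^1\nu(s)\nu(t)(s\wedge t-st)\,ds\,dt,
\]
\[
\sigma_{1,2}=\int_0^1\nu(s)\Bigl(\int_{(x\leq F^{-1}(s))}g(x)\,dF(x)-s\,\Pp_X(g)\Bigr)ds.
\]

\noindent{\rm(c)} If $F$ is continuous, then $s\mapsto\G(f_s)$ is a Brownian bridge. Take its continuous version and put $\beta(\nu)=-\int_0^1\G(f_s)\nu(s)\,ds$. On the probability space of $\G$ there are variables $T_n'$, each with the same law as $T_n$, such that
\begin{equation}\label{repG}
\sqrt n(T_n'-T)=\G(g)+\beta(\nu)+o(1)\quad\text{almost surely.}
\end{equation}
\end{theorem}

The invertibility condition of \cite{mhsl} includes $F(F^{-1}(s))=s$ for $0<s<1$, which implies that $F$ is continuous. So all three parts apply under the hypotheses of that paper. The proof rests on the following identity.

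\begin{lemma}\label{lem}
Let $0<\E X^2<\infty$. Then $\Pp_X(\psi)=T-1$ and, for every $n\geq1$,
\begin{equation}\label{exact}
\mu_n\Bigl(T_n-T-\frac1n\Bigr)=\frac{\mu}{\sqrt n}\,\G_n(\psi)-R_n,\qquad\text{where}\quad \E|R_n|\leq\frac{2Z}{n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $m$ be Lebesgue measure on $[0,Z]$ minus a point mass of weight $Z$ at $Z$. This signed measure has total variation $2Z$, and for $x\geq0$,
\begin{equation}\label{layer}
\int\one_{(x>t)}\,dm(t)=x\wedge Z-Z\one_{(x>Z)}=\ell(x).
\end{equation}
The order statistics exceeding $t$ are the last $N=nS_n(t)$ ones. Their weights in \eqref{Tn} are $N,\dots,1$, with sum $N(N+1)/2$. Hence
\begin{equation}\label{square}
V_n=\int\Bigl(S_n^2+\frac{S_n}{n}\Bigr)dm=2\int S_nS\,dm-\int S^2\,dm+R_n,
\end{equation}
where
\[
R_n=\int\Bigl((S_n-S)^2+\frac{S_n}{n}\Bigr)dm.
\]
The last integrand is non-negative. Since $nS_n(t)$ is binomial with parameters $n$ and $S(t)$, its expectation is $(S(1-S)+S)/n\leq1/n$. Therefore $\E|R_n|\leq2Z/n$.

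To identify the other terms, let $k(x)=\E\,\ell(x\wedge X)$. By \eqref{layer} we have $k(x)=\int\one_{(x>t)}S(t)\,dm(t)$, so that
\[
\int S_nS\,dm=\Pp_n(k),\qquad \int S^2\,dm=\Pp_X(k)=(1-T)\mu.
\]
Separating the events $X>x$ and $X\leq x$ gives $k(x)=h(x)+\int_{[0,x]}\ell\,dF$, that is,
\[
\mu\,\psi(x)=(1-T)x-2k(x).
\]
Thus $\Pp_X(\psi)=T-1$. By \eqref{Tn} and \eqref{square}, the left side of \eqref{exact} equals
\begin{align*}
(1-T)\mu_n-V_n&=(1-T)\mu_n-2\Pp_n(k)+(1-T)\mu-R_n\\
&=\mu\bigl(\Pp_n(\psi)-\Pp_X(\psi)\bigr)-R_n.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
(a) By the central limit theorem, $\mu_n=\mu+O_{\Pp}(n^{-1/2})$ and $\G_n(\psi)\leadsto\mathcal N(0,\sigma^2)$. On the event $\mu_n>0$, whose probability tends to one, Lemma \ref{lem} gives
\[
\sqrt n(T_n-T)-\G_n(\psi)=\frac1{\sqrt n}+\frac{\mu-\mu_n}{\mu_n}\,\G_n(\psi)-\frac{\sqrt n\,R_n}{\mu_n}.
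\]
Each term on the right is $O_{\Pp}(n^{-1/2})$. Since $\G_n(\psi)=\G_n(g)+\beta_n(\nu)$, this proves \eqref{rep}. The limit law follows by Slutsky's lemma.

\smallskip
(b) The function $1-f_s$ is the indicator of $\{x<F^{-1}(s)\}$. These sets increase with $s$ and, by continuity, have probability $s$. Hence
\begin{equation}\label{cov}
\Gamma(f_s,f_t)=s\wedge t-st,\qquad -\Gamma(g,f_s)=\int_{(x\leq F^{-1}(s))}g\,dF-s\,\Pp_X(g).
\end{equation}
By \eqref{r} and Fubini's theorem, $\Gamma(r,r)=\sigma_2^2$ and $\Gamma(g,r)=\sigma_{1,2}$. Now expand $\sigma^2=\Gamma(g+r,g+r)$.

\smallskip
(c) The first formula in \eqref{cov} is the covariance of the Brownian bridge. By Fubini's theorem, $\E[\beta(\nu)^2]$ and $\E[\beta(\nu)\G(r)]$ both equal $\Gamma(r,r)=\E[\G(r)^2]$. So $\beta(\nu)=\G(r)$ almost surely, and $W=\G(g)+\beta(\nu)$ has law $\mathcal N(0,\sigma^2)$.

We finish with the usual quantile coupling. Let $\Phi$ be the standard normal distribution function. Put $U=\Phi(W/\sigma)$ if $\sigma>0$, and $U=\Phi(2\G(f_{1/2}))$ otherwise. Then $U$ is uniform on $(0,1)$ and $W=\sigma\Phi^{-1}(U)$ almost surely. Let $H_n$ be the distribution function of $\sqrt n(T_n-T)$. The variable $T_n'=T+n^{-1/2}H_n^{-1}(U)$ has the law of $T_n$. Convergence in law implies convergence of the quantile functions at every continuity point of the limiting quantile function \cite[Lemma 21.2]{vaart}. So (a) gives $H_n^{-1}(U)\to W$ almost surely, which is \eqref{repG}.
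\end{proof}

\begin{remark}[The weight]\label{remsign}
In \cite{mhsl} the function $q$ is misprinted as $-2\E(X)\ell(y)^{-1}$, and the indicator $f_s$ is defined with both orientations. With our choices of $q$ and $f_s$, the formulas for $\beta_n(\nu)$, $\beta(\nu)$ and $\sigma^2$ are exactly those printed in Theorem 1 of \cite{mhsl}. One may instead read $q=-2\ell/\mu$ and $f_s(x)=\one_{(x\leq F^{-1}(s))}$. For continuous $F$ this changes neither $\beta_n(\nu)$ nor $\beta(\nu)$, so the representations are proved for that reading too, but the printed $\sigma_{1,2}$ then needs a minus sign. Example A below shows that the sign matters.
\end{remark}

\begin{remark}[The copies]\label{remcopy}
In \cite{mhsl}, formula \eqref{repG} is written with $T_n$ itself and an error $o_{\Pp}(1)$. For a single growing sample with $\sigma>0$, this cannot hold literally. By \eqref{rep} it would force $\G_{2n}(\psi)-\G_n(\psi)\to0$ in probability. But this difference equals $(2^{-1/2}-1)\G_n(\psi)+2^{-1/2}\G_n'(\psi)$, where $\G_n'$ is built from $X_{n+1},\dots,X_{2n}$. It therefore converges in law to $\mathcal N(0,(2-\sqrt2)\sigma^2)$.
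\end{remark}

\section{Statistical estimation of the decomposability gap}\label{sec3}

\subsection{Introduction}
We use the sampling scheme of \cite{hl,mhsl}. The population consists of $K$ subgroups. A label $J$ takes the value $i$ with probability $p_i>0$ and, given $J=i$, the income $X$ has distribution function $F_i$. Thus $F=\sum_ip_iF_i$. We observe independent copies $(J_j,X_j)$, $1\leq j\leq n$, of $(J,X)$.

Let $n_i$ be the number of observations with label $i$, and let $T_{n_i}(i)$ be their Takayama statistic, taken to be $0$ if $n_i=0$. The decomposability gap is
\[
gd_n=T_n-\sum_{i=1}^K\frac{n_i}{n}\,T_{n_i}(i).
\]
It is centered by either of the quantities
\[
gd=T-\sum_{i=1}^Kp_i\,T(F_i),\qquad gd_{0,n}=T-\sum_{i=1}^K\frac{n_i}{n}\,T(F_i).
\]

\subsection{Notation}
Let $g_i$, $q_i$, $\psi_i$ and $\Gamma_i$ be defined as $g$, $q$, $\psi$ and $\Gamma$, with $F_i$ in place of $F$. With $e_y(x)=\one_{(x<y)}$, introduce the functions
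\[
a_i=g-g_i,\qquad b_i=\int e_y\,(p_iq-q_i)(y)\,dF_i(y),\qquad c_i=\sum_{j\neq i}p_j\int e_y\,q(y)\,dF_j(y),
\]
and the constants
\begin{align*}
A_1&=\sum_ip_i\Gamma_i(a_i,a_i), & A_2&=\sum_ip_i\Gamma_i(b_i,b_i), & A_3&=\sum_ip_i\Gamma_i(c_i,c_i),\\
B_1&=\sum_ip_i\Gamma_i(a_i,b_i), & B_2&=\sum_ip_i\Gamma_i(b_i,c_i), & B_3&=\sum_ip_i\Gamma_i(a_i,c_i),
\end{align*}
\[
M_i=\int g\,dF_i+\int F_i(y-)\,q(y)\,dF(y).
\]

When all the $F_i$ are continuous, these are the constants of \cite[Section 3]{mhsl}, provided that the weights called $\nu$ and $\nu_i$ there are taken to be $q$ and $q_i$. (The printed $\nu_i$ has the opposite sign; compare Remark \ref{remsign}.) To see this, move $\Gamma_i$ under the integrals and use
\begin{align*}
\Gamma_i(e_y,e_z)&=F_i(y)\wedge F_i(z)-F_i(y)F_i(z),\\
\Gamma_i(a_i,e_y)&=\int_0^{F_i(y)}a_i(F_i^{-1}(t))\,dt-F_i(y)\int_0^1a_i(F_i^{-1}(t))\,dt.
\end{align*}
Then substitute $y=F_j^{-1}(s)$ in each integral with respect to $dF_j$. The diagonal and off-diagonal parts of the double sum in $\Gamma_i(c_i,c_i)$ give the terms called $A_{31}$ and $A_{32}$ in \cite{mhsl}.

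\subsection{The limit laws}

\begin{theorem}\label{theo2}
Suppose that $0<\int x^2\,dF_i(x)<\infty$ for $1\leq i\leq K$. Then, as $n\to\infty$,
\[
\sqrt n(gd_n-gd)\leadsto\mathcal N(0,\vartheta_1^2+\vartheta_2^2),\qquad
\sqrt n(gd_n-gd_{0,n})\leadsto\mathcal N(0,\vartheta_1^2+\vartheta_3^2),
\]
where
\[
\vartheta_1^2=A_1+A_2+A_3+2(B_1+B_2+B_3),
\]
\[
\vartheta_2^2=\Var\bigl(M_J-T(F_J)\bigr),\qquad \vartheta_3^2=\Var(M_J).
\]
\end{theorem}

\begin{proof}
Since $\Pp_X(\psi)=T-1$, formula \eqref{rep} says that
\begin{equation}\label{sum}
nT_n=\sum_{j=1}^n\bigl(1+\psi(X_j)\bigr)+\rho_n,\qquad \lim_{C\to\infty}\ \sup_n\Pp(|\rho_n|>C)=0.
\end{equation}
Given the labels, the incomes in subgroup $i$ form an independent sample of size $n_i$ from $F_i$. Apply \eqref{sum} to $F_i$, conditionally on the labels. The bound is uniform in the sample size, so
\[
n_iT_{n_i}(i)=\sum_{j\leq n,\ J_j=i}\bigl(1+\psi_i(X_j)\bigr)+O_{\Pp}(1).
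\]
Subtract these $K$ relations from \eqref{sum}. With $D_j=(\psi-\psi_{J_j})(X_j)$, we get
\begin{align*}
gd_n-gd&=\frac1n\sum_{j=1}^n(D_j-gd)+O_{\Pp}(n^{-1}),\\
gd_n-gd_{0,n}&=\frac1n\sum_{j=1}^n\bigl(D_j+T(F_{J_j})-T\bigr)+O_{\Pp}(n^{-1}).
\end{align*}
In each line the summands are independent, identically distributed and square integrable. They are centered, because $\int\psi\,dF=T-1$ and $\int\psi_i\,dF_i=T(F_i)-1$. So the central limit theorem applies. We compute the two variances by conditioning on the label.

By \eqref{r},
\[
\psi=g+\int e_y\,q(y)\,dF(y)-\Pp_X(q),
\]
and likewise for $\psi_i$. Hence $\psi-\psi_i$ differs from $a_i+b_i+c_i$ by a constant. In both lines the mean conditional variance is therefore
\[
\sum_ip_i\,\Gamma_i(a_i+b_i+c_i,\,a_i+b_i+c_i)=\vartheta_1^2.
\]
The same formula for $\psi$ gives $\int\psi\,dF_i=M_i-\Pp_X(q)$. Up to constants that do not depend on $i$, the conditional means given the label $i$ are thus $M_i-T(F_i)$ in the first line and $M_i$ in the second. They contribute $\vartheta_2^2$ and $\vartheta_3^2$.
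\end{proof}

\section{Applications to two explicit laws}\label{sec4}

\noindent\textbf{A - Uniform incomes.}
Let $X$ be uniform on $[0,1]$ and let $Z=1$. Then $T_n$ is the sample Gini coefficient, $T=1/3$, and
\[
g(x)=4x^2-\tfrac83x,\qquad \nu(s)=4s,\qquad r(x)=-2x^2\qquad(0\leq x\leq1).
\]
Theorem \ref{theo1} gives
\[
\sigma_1^2=\frac{32}{135},\qquad\sigma_2^2=\frac{48}{135},\qquad\sigma_{1,2}=-\frac{36}{135},\qquad\sigma^2=\frac{8}{135}.
\]
Putting $\nu(s)=-4s$ in the same formulas would give the incorrect value $152/135$.

\medskip
\noindent\textbf{B - Incomes with ties.}
Let $X$ be Bernoulli with parameter $p\in(0,1)$ and let $Z\geq1$. If $N\geq1$ observations equal $1$, then \eqref{Tn} gives $T_n=1-N/n$. In agreement with this, \eqref{T} gives $T=1-p$, and $\psi(x)=-x$ on $\{0,1\}$, so that $\sigma^2=p(1-p)$. The right side of \eqref{Tcont} equals $1$ here. This is why the parameter is defined by \eqref{T} when $F$ may have atoms.

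\section{Conclusion}
The numerator of Takayama's statistic is an integral of a quadratic function of the empirical survival function. For a fixed poverty line and independent, identically distributed non-negative incomes with $0<\E X^2<\infty$, expanding that square shows that $T_n$ is a sample mean up to $O_{\Pp}(1/n)$. The limit law of the index then follows from the ordinary central limit theorem. So do the limit laws of the decomposability gap, for randomly drawn subgroups satisfying the same moment condition.

\end{document}
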